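\documentclass[english,nodate]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\eps{\varepsilon}
\def\pof{\mathrm{PoF}}

\begin{document}

\title{A Short Proof of the Price of Fairness Bounds for the Two-Agent Fair Subset Sum Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two agents fill a resource of unit capacity with indivisible items of weight at most $\alpha$, and each agent wants to receive as much weight as possible. Nicosia, Pacifici and Pferschy bounded the \emph{Price of Fairness} of this problem as a function of $\alpha$. Their bounds are exact for $\alpha\ge 1/2$ if the agents own separate items, and for $\alpha\ge 1/3$ if the items are shared. We give a shorter, self-contained proof of these bounds for all $\alpha$. For separate items, one inequality handles maximin and Kalai-Smorodinsky fairness together. For shared items, the choice of a minimal subset replaces a case analysis and a scheduling rule.

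We also determine the price of maximin fairness for two agents in the remaining ranges of $\alpha$, for both separate and shared items.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When a budget is spent on indivisible requests, treating the applicants fairly may leave part of it unused. The \emph{Price of Fairness} ($\pof$) is the largest fraction of the optimal total utility that can be lost in this way. Nicosia, Pacifici and Pferschy~\cite{npp} studied it for the \emph{Fair Subset Sum Problem} (FSSP), in which two agents pack items of weight at most $\alpha$ into a common capacity of $1$. Their main result is that, for maximin and for Kalai-Smorodinsky fairness,
\[
\pof(\alpha)=
\begin{cases}
\max\{1/2,\ 2-1/\alpha\} & \text{for separate items and } 1/2\le\alpha\le 1,\\
\max\{1/3,\ 2\alpha-1\} & \text{for shared items and } 1/3\le\alpha\le 1,
\end{cases}
\]
together with upper and lower bounds for smaller $\alpha$.

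This result consists of Theorems~16, 18 and~21 of~\cite{npp} (we use the numbering of the arXiv version), and each has its own proof. For separate items, the maximin bound comes from a case analysis and the Kalai-Smorodinsky bound from a longer argument by contradiction. For shared items, the proof splits according to the largest item of an optimal solution. It maximizes a rational function in one case and rebalances the optimum by the longest processing time (LPT) rule in the other.

In this paper we replace these three proofs by two short arguments with a common plan. If a fair solution loses more than $1/2$ (separate items) or $1/3$ (shared items) of the optimum, then \emph{some single item outweighs the whole fair solution}. An agent with access to this item would give up its bundle for it. By Pareto efficiency the exchange must be infeasible, so the other agent holds more than $1-\alpha$. For shared items this already gives the bound. For separate items we need one more inequality, \eqref{eq:key} below, which has the same proof for both fairness criteria.

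We also close the gaps left in~\cite{npp} for maximin fairness and small $\alpha$. For separate items this only takes a free parameter in one example. For shared items it takes an additional argument, on which nothing else in the paper depends.

\subsection{Related literature}

The Price of Fairness goes back to Caragiannis et al.~\cite{ckkk} and Bertsimas et al.~\cite{bft}. The FSSP was announced in~\cite{sagt} and analyzed in~\cite{npp}. Later work treats two-agent scheduling~\cite{acnp}, indivisible goods without a capacity~\cite{blms}, and the share of a common budget that can be guaranteed to the least funded agent~\cite{cgl}. We know of no other proof of the bounds of~\cite{npp}.

Several of our ingredients come from~\cite{npp}, and we prove all of them again. The facts in Section~\ref{sec:general} appear there, as statements or inside proofs. The division of separate items at weight $1/2$, and the observation that only one agent can own a large item in a bad instance, come from the proof of their Theorem~18. Our examples are variants of their Examples~14, 15, 19 and~20. Our contribution is the shorter route from these ingredients to the theorems, and the exact maximin values for small $\alpha$.

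Hill~\cite{hill} determined how evenly a unit mass can be divided when its atoms weigh at most $\alpha$. Minimal subsets and exchange arguments, like those we use for shared items, are standard tools for that problem; see e.g.\ Li et al.~\cite[Sec.~3.2]{lmsz}. We use none of the results of these papers.

\medskip
Section~\ref{sec:notation} fixes the notation and lists the results. Section~\ref{sec:general} collects the facts common to both models. Separate items are treated in Section~\ref{sec:separate} and shared items in Section~\ref{sec:shared}. Section~\ref{sec:conc} states what remains open, and the Appendix contains the additional argument for small shared items.

\section{Notation and problem statement}\label{sec:notation}

\subsection{The Fair Subset Sum Problem}

An instance has two agents, $A$ and $B$, and finitely many items with weights in $[0,\alpha]$, where $0<\alpha\le1$. One letter denotes both an item and its weight. With \emph{separate items}, each item is available only to its owner. With \emph{shared items}, each item is available to both agents.

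A \emph{solution} $x=(x^A,x^B)$ gives the agents disjoint bundles of available items. The weights $a(x)$ and $b(x)$ of the bundles are the agents' utilities, and they must satisfy
\[
U(x):=a(x)+b(x)\le 1 .
\]
We fix a solution $x^*$ that maximizes $U$, and write $a^*$, $b^*$ and $U^*$ for its values. The largest values of $a(x)$ and $b(x)$ over all solutions are $\hat a$ and $\hat b$.

A solution is \emph{Pareto efficient} if no solution is better for one agent and at least as good for the other. A Pareto efficient solution $x$ is
\begin{itemize}
\item \emph{maximin fair} (MM) if it maximizes $\min\{a(x),b(x)\}$ over all solutions;
\item \emph{Kalai-Smorodinsky fair} (KS) if it maximizes $\min\{a(x)/\hat a,\ b(x)/\hat b\}$ over all solutions;
\item \emph{proportional fair} (PF) if $a(x),b(x)>0$ and every solution $y$ satisfies
\begin{equation}\label{eq:pf}
\frac{a(y)}{a(x)}+\frac{b(y)}{b(x)}\le 2 .
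\end{equation}
\end{itemize}
A PF solution need not exist. With shared items we have $\hat a=\hat b$, so MM and KS coincide.

The \emph{loss} of $x$ is $1-U(x)/U^*$. For a criterion $F$, we define $\pof_F(\alpha)$ as the supremum of the loss over all instances and all their $F$-fair solutions. In our examples the lower bound holds for every fair solution, so it does not matter how ties are broken.

Items of weight zero affect no utility, and we delete them when proving upper bounds. We also assume $\hat a,\hat b>0$, since otherwise every Pareto efficient solution is optimal.

\subsection{Summary of results}

Table~\ref{tab:results} lists the results for maximin and Kalai-Smorodinsky fairness. The third column is the main result of~\cite{npp}, which we prove in Theorems~\ref{th:separate} and~\ref{th:shared}. The last column shows our additions (Theorems~\ref{th:separate} and~\ref{th:exact}). The two-agent bounds of~\cite{npp} for proportional fairness are recovered in Lemma~\ref{lem:pf} and Corollary~\ref{cor:pf}.

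\begin{table}[ht]
\centering\small
\caption{Price of Fairness for two agents. In the last row, $m$ is an integer with $\frac1{2m+1}\le\alpha\le\frac1{2m-1}$.}\label{tab:results}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}\hline
Items & $\alpha$ & $\pof_{MM}$ and $\pof_{KS}$ & Exact $\pof_{MM}$ for small $\alpha$\\ \hline
separate & $[\frac12,1]$ & $\max\{\frac12,\,2-\frac1\alpha\}$ & \\
separate & $(0,\frac12]$ & between $\frac1{\lceil1/\alpha\rceil}$ and $\alpha$ & $\alpha$\\
shared & $[\frac13,1]$ & $\max\{\frac13,\,2\alpha-1\}$ & \\
shared & $(0,\frac13]$ & between $\frac1{2\lceil1/(2\alpha)\rceil+1}$ and $\alpha$ & $\max\{\frac1{2m+1},\,2m\alpha-1\}$\\ \hline
\end{tabular}
\end{table}

\section{General results}\label{sec:general}

We use Pareto efficiency through two moves: adding an item, and replacing a bundle by one item.

\begin{lemma}\label{lem:moves}
Let $x$ be Pareto efficient, with separate or shared items.
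\begin{itemize}
\item[(i)] If $x$ does not use an item $w>0$, then $U(x)>1-w$. In particular, the loss of $x$ is at most $\alpha$.
\item[(ii)] If an item $w>U(x)$ is available to one agent, then the other agent receives more than $1-\alpha$ in $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Otherwise $w$ could be added to $x$. If $x$ is not optimal, it omits some such item, so $U(x)/U^*\ge U(x)>1-\alpha$.

(ii) The item is too heavy to be in $x$. If the other agent received at most $1-\alpha$, the first could replace its bundle by $\{w\}$ and gain.
\end{proof}

Proportional fairness needs only its definition, as in Theorems~3 and~10 and Corollary~11 of~\cite{npp}.

\begin{lemma}\label{lem:pf}
A PF solution $x$ has loss at most $1/2$. With shared items it is optimal.
\end{lemma}

\begin{proof}
For $y=x^*$, both fractions in \eqref{eq:pf} are at most $2$, so $U^*\le2U(x)$. With shared items we may also take $y=(x^B,x^A)$. This gives $b(x)/a(x)+a(x)/b(x)\le2$, hence $a(x)=b(x)$. Then \eqref{eq:pf} for $y=x^*$ says that $U^*\le U(x)$.
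\end{proof}

\section{Price of Fairness for two agents}\label{sec:pof}

\subsection{Separate item sets}\label{sec:separate}

We first give the instances for the lower bounds.

\begin{example}\label{ex:large}
Let $\alpha>1/2$ and let $\eps>0$ be small. Agent $A$ owns items $\alpha$ and $\eps$, and $B$ owns one item $1-\alpha+\eps$. Only one solution gives both agents positive utility, namely the one with utilities $(\eps,\,1-\alpha+\eps)$. It is therefore the MM and the KS solution. Since $U^*\ge\alpha$, its loss is at least $1-(1-\alpha+2\eps)/\alpha$, which tends to $2-1/\alpha$ as $\eps\to0$.
\end{example}

\begin{example}\label{ex:small}
Let $0<\beta\le\min\{\alpha,1/2\}$. Put $m=\lfloor1/\beta\rfloor\ge2$ and $r=1-m\beta<\beta$, and let $0<\eps<\beta-r$. Agent $A$ owns $m$ items of weight $\beta$, and $B$ owns items $r$ and $\eps$. According to whether $A$ uses all its items or not, a Pareto efficient solution has utilities
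\[
(m\beta,\ r)\qquad\text{or}\qquad((m-1)\beta,\ r+\eps).
\]
The first pair has total $1$, so the second has loss $\beta-\eps$. The second is the MM solution, because both its entries exceed $r$. If $\beta=1/m$, then $r=0$, and the second pair is also the KS solution. In that case it is PF as well, since \eqref{eq:pf} for the first pair reads $m/(m-1)\le2$.
\end{example}

\begin{theorem}\label{th:separate}
For two agents with separate items and $F\in\{MM,KS\}$,
\begin{align}
\pof_F(\alpha)&=\max\{1/2,\ 2-1/\alpha\} &&\text{for } 1/2\le\alpha\le1,\label{eq:sep1}\\
\frac1{\lceil1/\alpha\rceil}\le\pof_F(\alpha)&\le\alpha &&\text{for } 0<\alpha\le1/2.\label{eq:sep2}
\end{align}
Moreover, $\pof_{MM}(\alpha)=\alpha$ for $0<\alpha\le1/2$.
\end{theorem}

\begin{proof}
The lower bound in \eqref{eq:sep1} follows from Example~\ref{ex:large} and from Example~\ref{ex:small} with $\beta=1/2$. For $\alpha\le1/2$, the lower bounds follow from Example~\ref{ex:small} with $\beta=1/\lceil1/\alpha\rceil$ and with $\beta=\alpha$, and the upper bound from Lemma~\ref{lem:moves}(i).

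For the upper bound in \eqref{eq:sep1}, let $x$ be MM or KS, with utilities $a$ and $b$. We may assume that its loss exceeds $1/2$, so $U(x)<1/2$. Call an item \emph{large} if it weighs more than $1/2$, and \emph{small} otherwise. By Lemma~\ref{lem:moves}(i), $x$ consists exactly of the small items. Hence $x^*$ contains a large item, and by capacity only one. Say that it belongs to $A$. Then
\[
a<1/2<a^*\le\alpha+a,
\]
and $b>1-\alpha$ by Lemma~\ref{lem:moves}(ii). We claim that
\begin{equation}\label{eq:key}
U^*\le\alpha+2a .
\end{equation}
Suppose not. Then $b^*=U^*-a^*>a$. Also $a<U^*-\alpha\le1-\alpha$, so $B$ owns no large item by Lemma~\ref{lem:moves}(ii), and thus $\hat b=b<1/2<\hat a$. It follows that
\[
\min\{a^*,b^*\}>a\qquad\text{and}\qquad\min\{a^*/\hat a,\ b^*/\hat b\}>a/\hat a ,
\]
so $x$ is neither MM nor KS. This proves \eqref{eq:key}, and therefore
\[
\frac{U(x)}{U^*}\ \ge\ \frac{(1-\alpha)+a}{\alpha+2a}\ \ge\ \min\Big\{\frac{1-\alpha}{\alpha},\ \frac12\Big\}.\qedhere
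\]
\end{proof}

Lemmas~\ref{lem:moves}(i) and~\ref{lem:pf}, together with Example~\ref{ex:small} for $\beta=1/2$ and $\beta=1/\lceil1/\alpha\rceil$, give the bounds for the third criterion.

\begin{corollary}\label{cor:pf}
For two agents with separate items, $\pof_{PF}(\alpha)=1/2$ if $\alpha\ge1/2$, and $1/\lceil1/\alpha\rceil\le\pof_{PF}(\alpha)\le\alpha$ if $\alpha\le1/2$.
\end{corollary}

\subsection{Shared item set}\label{sec:shared}

Here one family of instances gives all the lower bounds.

\begin{example}\label{ex:shared}
Let $m\ge1$ be an integer and let $\frac1{2m}<\beta\le\min\{\alpha,\frac1{2m-1}\}$. Put $r=1-(2m-1)\beta$, so that $0\le r<\beta$, and let $0<2\eps<\beta-r$. Take $2m-1$ items of weight $\beta$ and three items $r$, $\eps$ and $r+\eps$. Their total weight is $1+r+2\eps$, and $U^*=1$.

If one item $\beta$ is omitted, the others fit, and each agent can receive $(m-1)\beta+r+\eps$. If all items $\beta$ are used, some agent has at most $m-1$ of them and receives at most $(m-1)\beta+r$. So every MM solution omits an item $\beta$, and its loss is at least $\beta-r-2\eps$. Letting $\eps\to0$ gives
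\begin{equation}\label{eq:lb}
\pof_{MM}(\alpha)\ge2m\beta-1 .
\end{equation}
In particular, for an integer $h\ge1$, the choice $m=h+1$ and $\beta=\frac1{2h+1}$ gives
\begin{equation}\label{eq:lbodd}
\pof_{MM}(\alpha)\ge\frac1{2h+1}\qquad\text{whenever }\alpha\ge\frac1{2h+1}.
\end{equation}
\end{example}

\begin{theorem}\label{th:shared}
For two agents with shared items, $\pof_{KS}=\pof_{MM}$ and
\begin{align}
\pof_{MM}(\alpha)&=\max\{1/3,\ 2\alpha-1\} &&\text{for } 1/3\le\alpha\le1,\label{eq:sh1}\\
\frac1{2\lceil\frac1{2\alpha}\rceil+1}\le\pof_{MM}(\alpha)&\le\alpha &&\text{for } 0<\alpha\le1/3.\label{eq:sh2}
\end{align}
\end{theorem}

\begin{proof}
For the lower bounds, use \eqref{eq:lbodd} with $h=1$ and with $h=\lceil\frac1{2\alpha}\rceil$, and for $\alpha>1/2$ use \eqref{eq:lb} with $m=1$ and $\beta=\alpha$. The upper bound in \eqref{eq:sh2} is Lemma~\ref{lem:moves}(i).

For the upper bound in \eqref{eq:sh1}, let $x$ be MM with utilities $a$ and $b$, say $a\ge b$. We may assume that $U(x)<\frac23U^*$, so $3b<U^*$. Among the sets of items of $x^*$ that weigh more than $b$, let $S$ be minimal under inclusion. The other items of $x^*$ weigh at most $b$ in total, since otherwise both agents could receive more than $b$. If $S$ had two or more items, it would split into two proper subsets, each of weight at most $b$, and we would get $U^*\le3b$. So $S$ is a single item $w$, and
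\[
w\ge U^*-b>\tfrac23U^*>U(x).
\]
As $w$ is available to $A$, Lemma~\ref{lem:moves}(ii) gives $b>1-\alpha$. Hence $U(x)/U^*\ge2b>2-2\alpha$.
\end{proof}

This completes the proof of the bounds of~\cite{npp}. In fact Example~\ref{ex:shared} is extremal for every $\alpha$, as we show in the Appendix.

\begin{theorem}\label{th:exact}
Let $m\ge1$ be an integer and let $\frac1{2m+1}\le\alpha\le\frac1{2m-1}$. For two agents with shared items,
\[
\pof_{MM}(\alpha)=\pof_{KS}(\alpha)=\max\Big\{\frac1{2m+1},\ 2m\alpha-1\Big\}.
\]
\end{theorem}

This value equals $1-2V_2(\alpha)$, where $V_2$ is Hill's guarantee for two agents~\cite{hill}. Hill's setting differs from ours: it has no capacity, and the total weight is exactly $1$.

\section{Conclusions}\label{sec:conc}

In both versions of the two-agent FSSP, a large loss forces the existence of an item heavier than the fair solution, and the tight bounds of~\cite{npp} follow from this in a few lines. For two agents, the price of maximin fairness is now known for every $\alpha$ in both versions. For separate items and $\alpha<1/2$, we have not determined $\pof_{KS}(\alpha)$ or $\pof_{PF}(\alpha)$ unless $1/\alpha$ is an integer. There our bounds are those of~\cite{npp}.

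\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
The lower bound follows from \eqref{eq:lbodd} with $h=m$ and, if $2m\alpha>1$, from \eqref{eq:lb} with $\beta=\alpha$.

Suppose that an MM solution $x$ has a larger loss than claimed. Its unused capacity $s=1-U(x)$ is at least its loss, so
\begin{equation}\label{eq:slack}
1<(2m+1)s\qquad\text{and}\qquad 2m\alpha<1+s .
\end{equation}
Together these give $2m\alpha<(2m+2)s$, hence $\alpha<2s$. Call an item \emph{heavy} if it weighs more than $s$, and \emph{light} otherwise. Since $x$ is not optimal, it omits some item. By Lemma~\ref{lem:moves}(i), every omitted item is heavy.

Let $w$ be any omitted item. No subset of a bundle of $x$ has its weight in $[w-s,w)$, because its holder could exchange it for $w$ and gain. This has two consequences.

First, a heavy item in $x$ weighs more than $s>w-s$, and hence at least $w$. Thus $x$ consists of all light items and the $k$ heaviest of the heavy items, for some $k\ge0$. As $U^*>U(x)$, the optimum $x^*$ contains at least $k+1$ heavy items.

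Second, the light items in each bundle weigh less than $w-s$ in total. Indeed, their partial sums start at $0<w-s$ and grow in steps of at most $s$, so they cannot jump over $[w-s,w)$. Therefore
\[
1-s=U(x)<k\alpha+2(\alpha-s).
\]
By \eqref{eq:slack} we get $(k+2)\alpha>1+s>2m\alpha$, so $k+1\ge2m$.

We can thus give each agent $m$ heavy items of $x^*$. Each then receives more than $ms$, and by \eqref{eq:slack},
\[
ms>\frac{1-s}{2}\ge\min\{a(x),b(x)\}.
\]
This contradicts the maximin fairness of $x$.
\end{proof}

\end{document}
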